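\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Convolutive Nonnegative Matrix Factorization beyond Separability:\\
Minimum-Volume Identifiability and\\ Exact Polynomial-Time Recovery of Every Full-Rank Filter Bank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
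Convolutive nonnegative matrix factorization (NMF) writes a signal as a superposition of shifted patterns, and contains blind deconvolution as its rank-one case. Existing guarantees of exact recovery require isolated or very sparse activations, or restrict the patterns. We prove two results. First, volume minimization, with a Mahler measure as the volume, identifies a stably invertible filter bank with an error linear in the noise, provided that the patches of the activations satisfy the expanded sufficiently scattered condition. Second, for random sparse activations, a polynomial-time algorithm recovers \emph{every} filter bank of full rank exactly from one noiseless signal of polynomial size. This holds at every sparsity rate below one and in every fixed dimension, with no assumption on coherence, invertibility or conditioning.
\end{abstract}

\section{Introduction}

Let $x:\Z^D\to\R^m$ be a signal with $m$ channels, such as a time series ($D=1$) or an image ($D=2$). Convolutive NMF looks for a decomposition
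\begin{equation}\label{eq:model}
x(t)=(W*h)(t):=\sum_{s\in Q_k}W(s)\,h(t-s),\qquad Q_k:=\{-k,\dots,k\}^D .
\end{equation}
The matrices $W(s)\in\R^{m\times r}$ form a \emph{filter bank of radius $k\ge1$}, whose $r$ columns are the patterns. The \emph{activations} $h:\Z^D\to\R^r_+$ say where each pattern occurs. The model is standard in audio source separation~\cite{Sma04}. For $m=r=1$, it is the blind deconvolution of a nonnegative signal, as in image deblurring~\cite{Lev09}.

One can only hope to recover the patterns up to order, position and scale. We write $W[z]=\sum_sW(s)z^s$ for the transfer function. An $r\times r$ filter bank $\Pi$ is a \emph{shifted permutation} if $\Pi[z]$ has exactly one nonzero entry in each row and column, and this entry is a monomial $z^t$.

\paragraph{Geometric interpretation}
Each vector $x(t)$ lies in the cone generated by the $r|Q_k|$ columns of the matrices $W(s)$. This is an ordinary NMF, but it can have full rank only when $m\ge r|Q_k|$. Stacking consecutive samples does not help when $m=r$, since a window of $x$ always depends on more activations than it has entries. The full-rank view of~\eqref{eq:model} is a factorization of infinite rank with a single data point.

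\paragraph{Minimum-volume convolutive NMF}
In that view, the natural volume is the determinant per site,
\[
\vol(W):=\exp\int_{\mathbb T^D}\log\det\big(W[z]^{\mathsf H}W[z]\big)\,dz ,
\]
where $dz$ is the uniform probability measure on the torus $\mathbb T^D$. For $m=r$, this is the squared Mahler measure of $\det W[z]$. Given $\sigma>0$ and $\kappa\ge1$, let $\mc W$ be the set of filter banks of radius $k$ such that $e^\top\sum_sW(s)=e^\top$, and such that the $r$ singular values of $W[z]$ lie in $[\sigma,\kappa\sigma]$ for all $z\in\mathbb T^D$. We consider
\begin{equation}\label{eq:minvol}
\min_{W\in\mc W,\ h\text{ bounded}}\ \vol(W)\quad\text{such that}\quad \sup_t\|x(t)-(W*h)(t)\|\le\ve\ \text{ and }\ h\ge0 .
\end{equation}
The normalization is that of~\cite{LGA20}, and $W$ is not required to be nonnegative. For periodic or zero-padded data, one can restrict $h$ accordingly, and~\eqref{eq:minvol} is finite dimensional. Integrals of log-determinants are classical in deconvolution. In particular, Inan and Erdogan~\cite{IE15} used one to separate bounded sources whose windows reach the corners of a box.

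\paragraph{Identifiability of NMF and of convolutive NMF}
Ordinary minimum-volume (min-vol) NMF is identifiable under the sufficiently scattered condition (SSC)~\cite{Fu15,Lin15}. Barbarino, Gillis and Saha~\cite{BGS25} proved that it is robust to noise under an expanded SSC, the $p$-SSC. Scattering conditions have since been used for maximum-volume NMF~\cite{VG26} and for tensors~\cite{WY26}. None of these models is convolutive.

For convolutive NMF, Degleris and Gillis~\cite{DG20} gave a provably correct algorithm under separability: every column of every $W(s)$ must appear, up to scale, among the samples. If each activation is nonzero with a constant probability $\theta$, an isolated activation takes a time exponential in $r|Q_k|$ to occur. For $m=r=D=1$, Kuo, Zhang, Lau and Wright~\cite{Kuo20} obtained exact recovery in polynomial time for $\theta$ up to about $k^{-3/4}$ when the kernel is generic, and about $1/k$ when it is smooth.

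\paragraph{Open questions: overlapping patterns and arbitrary filters}
Does the min-vol principle identify~\eqref{eq:model} when the patterns overlap everywhere? Can such a factorization be computed exactly in polynomial time? The second question is hardest for common kernels. Motion and defocus blurs vanish at some frequencies, and a Gaussian blur can be exponentially ill-conditioned.

\paragraph{Expanded SSC for patches}
In dimension $N$, the $p$-SSC asks that the cone generated by the data contain
\[
\mc C_p=\{u\in\R^N_+\mid e^\top u\ge p\|u\|\}.
\]
The dual of this cone is described in~\cite{BGS25} by $q=\sqrt{N-p^2}$ alone, and $q$ remains meaningful as $N$ grows. We impose the condition on the patches of $h$ of radius $\ell$, with $q>1$ and at an amplitude $\mu$, and then call $h$ \emph{$(\ell,q,\mu)$-scattered}; see Definition~\ref{def:scat}.

\paragraph{Summary of the main contributions}
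The first result is deterministic, so the activations may be arbitrarily dependent.

\begin{assumption}\label{ass:det}
We have $\sup_t\|x(t)-(W^\#*h^\#)(t)\|\le\ve$, where $W^\#\in\mc W$ and $h^\#:\Z^D\to[0,1]^r$ is $(\ell,q,\mu)$-scattered. We set $\Theta:=2mk\kappa(1+\sigma)/(\mu\min\{q-1,1\})$.
\end{assumption}

\begin{theorem}\label{th:vol}
There is a constant $C$, depending only on $D$, with the following property. Under Assumption~\ref{ass:det}, suppose that
\[
\ell\ge Ck\kappa^2\log\Theta\qquad\text{and}\qquad\ve\le\sigma(\ell\Theta)^{-C}.
\]
Let $(W,h)$ be feasible for~\eqref{eq:minvol} with $\vol(W)\le\vol(W^\#)$, for instance optimal. Then, for some shifted permutation $\Pi$,
\[
\sum_t\|W^\#(t)-(W*\Pi)(t)\|\le(\ell\Theta)^C\ve,\qquad
\sup_t\|h(t)-(\Pi*h^\#)(t)\|\le(\ell\Theta)^C\frac{\ve}{\sigma}.
\]
In particular, the recovery is exact when $\ve=0$.
\end{theorem}

The bounds do not depend on the length of the signal. Random activations of any rate $\theta<1/2$ are scattered after $O(r\ell^{2D})$ sites (Lemma~\ref{lem:random}).

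The second and main result gives an algorithm, and removes every quantitative assumption on the filter bank.

\begin{assumption}\label{ass:rand}
We have $x=W^\#*h^\#$, where $W^\#$ has radius $k$ and full rank, that is, some $r\times r$ minor of $W^\#[z]$ is not identically zero. The $h_i^\#(t)$ are independent, with an unknown law $\nu_i$ that depends only on $i$ and is scaled to unit variance. For some $\gamma\in(0,1/2]$, some integer $d\ge3$ and every $i$, independent variables $\xi,\xi'\sim\nu_i$ satisfy:
\begin{itemize}
\item[(a)] $\Pb(\xi=0)\ge\gamma$;
\item[(b)] $\E|\xi-\E\xi|^{2d}\le1/\gamma$, and some cumulant of $\xi$ of order between $3$ and $d$ has absolute value at least $\gamma$;
\item[(c)] $\Pb(0<|\xi-\xi'|\le\eta)\le\eta/\gamma$ for all $\eta>0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{th:alg}
Fix $D$ and $d$. There is a randomized algorithm that, given $k$, $r$ and $\gamma$, reads $x$ on a box of $\poly(k,r,1/\gamma)$ sites and produces filter banks $W_0,W_1,\dots$ with the following property. Under Assumption~\ref{ass:rand}, with probability at least $0.9$, there are a shifted permutation $\Pi$ and a diagonal matrix $\Lambda$ with $1/2\le|\Lambda_{ii}|\le2$ such that
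\[
\|W_n-(W^\#*\Pi)\Lambda\|_F\ \le\ 2^{-n}\,\|W^\#\|_F\qquad\text{for all }n\ge0 .
\]
Each $W_n$ costs $\poly(m,k,r,1/\gamma)$ further arithmetic operations. The polynomials do not depend on $W^\#$.
\end{theorem}

The recovery is exact in the sense that one finite piece of signal yields every accuracy. For $r=1$, the only condition on the kernel is that it is not zero.

\begin{remark}[Admissible laws]\label{rem:laws}
Bernoulli--exponential and Bernoulli--Gaussian activations of any rate $\theta\in(0,1)$ satisfy (a)--(c), with $d=4$ and $\gamma$ of order $\min\{\theta^3,1-\theta\}$. More generally, take any nondegenerate law with finite moments that consists of finitely many atoms, one of them at $0$, and possibly a bounded density. It satisfies (a)--(c) for some $d$ and $\gamma$, because only Gaussian laws have no nonzero cumulant beyond the second. Nonnegativity is not needed in Theorem~\ref{th:alg}; when $W^\#\ge0$, it fixes the signs in $\Lambda$.
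\end{remark}

\paragraph{Outline of the paper}
Section~\ref{sec:scat} studies scattered activations. Section~\ref{sec:vol} proves Theorem~\ref{th:vol}. Section~\ref{sec:alg} proves Theorem~\ref{th:alg} and compares it with earlier algorithms. The longer proofs of lemmas are in the Appendix.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of vectors and coefficient arrays, and for the spectral norm of matrices. For a filter bank $F$, we set $\|F\|_A=\sum_t\|F(t)\|$, which is submultiplicative, and $\|F\|_F^2=\sum_t\|F(t)\|_F^2$. An array has radius $L$ if it vanishes outside $Q_L$. The vector of ones is $e$, the unit vectors are $e_j$, the pseudoinverse is $\dagger$, and $[r]=\{1,\dots,r\}$. The letter $\Lambda$ always denotes a diagonal $r\times r$ matrix. Arithmetic is over the reals and includes square roots and comparisons.

\section{Scattered activations: definition and properties}\label{sec:scat}

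\subsection{Definition and geometry}

Let $N=r|Q_\ell|$. The \emph{patch} of $h$ at $t$ is $h_t=(h_j(t-s))_{(j,s)\in[r]\times Q_\ell}\in\R^N$. If $F$ has radius $\ell$ and $y_i=(F(s)_{ij})_{(j,s)}$ is its $i$th row, then $(F*h)_i(t)=\langle y_i,h_t\rangle$.

\begin{definition}\label{def:scat}
Let $1<q\le\sqrt{N-1}$, $p=\sqrt{N-q^2}$ and $\mu>0$. The signal $h\ge0$ is $(\ell,q,\mu)$-scattered if the closed convex hull of its patches and of $0$ contains $\mc K:=\{u\in\mc C_p\mid e^\top u=\mu N\}$.
\end{definition}

When there are finitely many distinct patches, this holds for some $\mu$ exactly when the patches satisfy the $p$-SSC. Expanding $\|u\|^2$ gives
\begin{equation}\label{eq:K}
\mc K=\Big\{\mu(e+v)\ \Big|\ e^\top v=0,\ v\ge-e,\ \|v\|^2\le\frac{Nq^2}{N-q^2}\Big\}.
\end{equation}
By~\cite[Lemma~2]{BGS25}, the dual cone is $\mc C_p^*=\{y\mid e^\top y\ge q\|y\|\}+\R^N_+$.

\begin{lemma}\label{lem:dual}
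Let $h$ be $(\ell,q,\mu)$-scattered, $y\in\R^N$ and $\eta\ge0$.
\begin{itemize}
\item[(i)] If $|\langle y,h_t\rangle|\le\eta$ for all $t$, then $\|y\|\le3\eta/\mu$.
\item[(ii)] If $\langle y,h_t\rangle\ge-\eta$ for all $t$, then $y+\frac{\eta}{\mu N}e\in\mc C_p^*$.
\item[(iii)] If $y\in\mc C_p^*$, then $\min_{j,\,c\ge0}\|y-ce_j\|\le\max\{2,\frac1{q-1}\}\,(e^\top y-\|y\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypotheses of (i) and (ii) extend from the patches to $\mc K$. This gives (ii). By~\eqref{eq:K}, $\mc K$ contains $\mu(e+v)$ for all $v\perp e$ with $\|v\|\le1$. In case (i), we thus have $|e^\top y|\le\eta/\mu$ and $|v^\top y|\le2\eta/\mu$ for these $v$, which gives the bound.

For (iii), write $y=y'+y''$ with $e^\top y'\ge q\|y'\|$ and $y''\ge0$. Since $\|y''\|\le(\|y''\|_1+\|y''\|_\infty)/2$,
\[
e^\top y-\|y\|\ge(q-1)\|y'\|+\tfrac12\big(\|y''\|_1-\|y''\|_\infty\big).
\]
It remains to take for $c$ and $j$ the value and the position of the largest entry of $y''$.
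\end{proof}

\subsection{Random sparse activations are scattered}

\begin{lemma}\label{lem:random}
Let $\nu$ be a law on $[0,1]$ with mean $\mu$ and $\theta:=\nu((0,1])\in(0,1/2)$. There are $q>1$ and $C_\nu$, depending only on $\nu$, with the following property. Suppose that $N\ge C_\nu$, and that $h\ge0$ has at least $C_\nu N$ disjoint patches whose entries are all independent with law $\nu$. Then $h$ is $(\ell,q,\mu)$-scattered with probability at least $1-\exp(-N)$, whatever its other values.
\end{lemma}

The proof is in Appendix~\ref{app:random}.

\section{Identifiability and robustness for stable filter banks}\label{sec:vol}

We follow~\cite{Fu15,BGS25} in studying the matrix $R$ that links two factorizations. Here $R$ is a filter of infinite length, while scattering only controls filters of radius $\ell$. We treat the tail of $R$ as noise, and then show that this noise is a small multiple of the error that it causes.

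In this section, $\Gamma$ denotes a quantity of the form $(\ell\Theta)^{C'}$. The exponent $C'$ depends only on $D$, may change from line to line, and is fixed before the constant $C$ of Theorem~\ref{th:vol}. We assume $\ell\ge10k$. Every $W\in\mc W$ has $\|W\|_A\le|Q_k|\kappa\sigma\le\Gamma\sigma$.

\subsection{The filter $R$ linking $W^\#$ and $W$}

The next lemma is a simple case of the decay of inverses of band matrices~\cite{DMS84}.

\begin{lemma}\label{lem:decay}
For $W\in\mc W$, the filter $G$ with $G[z]=W[z]^\dagger$ on $\mathbb T^D$ satisfies $\|G\|_A\le\Gamma/\sigma$ and
\[
\sum_{t\notin Q_{\ell-4k}}\|G(t)\|\le\Gamma\beta/\sigma,\qquad\text{where }\beta:=\exp\big(-\ell/(8k\kappa^2)\big).
\]
\end{lemma}

\begin{proof}
On the torus, $G=\sum_{j\ge0}G_j$ with $G_j=(\kappa\sigma)^{-2}\big(I-(\kappa\sigma)^{-2}W^{\mathsf H}W\big)^jW^{\mathsf H}$. The term $G_j$ has radius $(2j+1)k$. Its values, and hence its coefficients, have norm at most $\exp(-j/\kappa^2)/\sigma$. Only the terms with $j\ge\ell/(4k)$ reach outside $Q_{\ell-4k}$. Both claims follow from $\sum_j|Q_{(2j+1)k}|\exp(-j/(2\kappa^2))\le\Gamma$.
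\end{proof}

Let $(W,h)$ be as in Theorem~\ref{th:vol}, and define
\[
R:=G*W^\#,\qquad E:=W^\#-W*R,\qquad
\delta:=\frac\ve\sigma+\sum_{t\notin Q_\ell}\Big(\|R(t)\|+\frac{\|E(t)\|}\sigma\Big).
\]
The signal $b:=W^\#*h^\#-W*h$ satisfies $\|b(t)\|\le2\ve$. Since $G*W=I$,
\begin{equation}\label{eq:link}
R*h^\#=h+G*b,\qquad E*h^\#=(I-W*G)*b .
\end{equation}
Let $\Pi$ be any $r\times r$ filter bank of radius $2k$. Then $\Delta:=W^\#-W*\Pi$ has radius $3k$, and $R-\Pi=G*\Delta$ and $E=(I-W*G)*\Delta$. Lemma~\ref{lem:decay} therefore gives
\begin{equation}\label{eq:tail}
\delta\le\frac\ve\sigma+\Gamma\beta\,\frac{\|W^\#-W*\Pi\|_A}\sigma .
\end{equation}

\subsection{$R$ is close to a shifted permutation}

\begin{lemma}\label{lem:perm}
If $\delta\le1/\Gamma$, there is a shifted permutation $\Pi$ of radius $2k$ with $\|R-\Pi\|_A\le\Gamma\delta$ and $\|W^\#-W*\Pi\|_A\le\Gamma\sigma\delta$.
\end{lemma}

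\begin{proof}
Let $R^\circ$ and $E^\circ$ be the truncations of $R$ and $E$ to $Q_\ell$. By~\eqref{eq:link}, $R^\circ*h^\#\ge-\Gamma\delta$ and $|E^\circ*h^\#|\le\Gamma\sigma\delta$ entrywise. Lemma~\ref{lem:dual}(i), applied to the rows of $E^\circ$, gives $\|E\|_A\le\Gamma\sigma\delta$.

Let $y_i$ be the coefficient array of the $i$th row of $R$. On the torus, $W^{\mathsf H}E=0$, so
\[
R^{\mathsf H}W^{\mathsf H}WR=(W^\#)^{\mathsf H}W^\#-E^{\mathsf H}E\succeq\big(1-\|E\|_A^2/\sigma^2\big)(W^\#)^{\mathsf H}W^\# .
\]
We take determinants and use $\vol(W)\le\vol(W^\#)$. With the inequalities of Hadamard and Jensen, and Parseval's identity, we obtain
\[
-\Gamma\delta\le\int_{\mathbb T^D}\log|\det R[z]|\,dz\le\sum_i\log\|y_i\|\le\sum_i\|y_i\|-r .
\]
The normalization in $\mc W$ gives $e^\top\sum_tR(t)=e^\top-e^\top\sum_tE(t)$. Hence
\begin{equation}\label{eq:cols}
\text{every column sum of }\textstyle\sum_tR(t)\text{ is within }\Gamma\delta\text{ of }1 .
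\end{equation}
Together, these give $\sum_i(e^\top y_i-\|y_i\|)\le\Gamma\delta$.

By Lemma~\ref{lem:dual}(ii), each $y_i$ is within $\Gamma\delta$, in the $1$-norm, of some $\wt y_i\in\mc C_p^*$. The numbers $e^\top\wt y_i-\|\wt y_i\|$ are nonnegative, and their sum is at most $\Gamma\delta$. By Lemma~\ref{lem:dual}(iii), there are $c_i\ge0$, $\pi(i)\in[r]$ and $t_i\in Q_\ell$ with $\|y_i-c_ie_{(\pi(i),t_i)}\|_1\le\Gamma\delta$. By~\eqref{eq:cols}, $|\sum_{i:\pi(i)=j}c_i-1|\le\Gamma\delta<1$ for every $j$. So $\pi$ is onto, hence a permutation, and $|c_i-1|\le\Gamma\delta$.

Let $\Pi$ have rows $e_{(\pi(i),t_i)}$. Then $\|R-\Pi\|_A\le\Gamma\delta$, and $W^\#-W*\Pi=W*(R-\Pi)+E$ has $A$-norm at most $\Gamma\sigma\delta<\sigma$. Each column of $W^\#$ has Euclidean norm at least $\sigma$, so its support meets that of the same column of $W*\Pi$. This forces $t_i\in Q_{2k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:vol}}

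For $C$ large enough, $\beta$ and $\ve/\sigma$ are smaller than any prescribed negative power of $\ell\Theta$. Inequality~\eqref{eq:tail} with $\Pi=0$ then shows that Lemma~\ref{lem:perm} applies. Using~\eqref{eq:tail} again, with the $\Pi$ of that lemma, we get
\[
\delta\le\ve/\sigma+\Gamma\beta\delta\le\ve/\sigma+\delta/2 .
\]
Hence $\delta\le2\ve/\sigma$. The first bound follows from Lemma~\ref{lem:perm}, and the second from $h-\Pi*h^\#=(R-\Pi)*h^\#-G*b$. \qed

\section{Exact recovery of every filter bank}\label{sec:alg}

When $W[z]$ loses rank on the torus, it has no stable inverse. We replace the inverse by a dimension count, which does not see the conditioning. The algorithm first approximates the activations and locates their zeros. It then uses the zeros to halve the error on the filter bank repeatedly.

In this section, $\poly$ denotes a quantity bounded by a polynomial in $k$, $r$ and $1/\gamma$ that depends only on $D$ and $d$. Further arguments are shown explicitly. An event is \emph{likely} if its failure probability can be made an arbitrarily small constant by enlarging the polynomials. We use a bounded number of likely events.

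We first replace $x(t)$ by $x(t)-x(t-e_1)$, and $k$ by $k+1$. The filter bank becomes $W=(1-z_1)W^\#$, which has full rank and annihilates constant signals. Thus $x=W*g$ with $g:=h^\#-\E h^\#$, and any constant can be added to $g$.

\subsection{Approximate inverses with random support}

We identify a finitely supported array $u$ with the row vector of Laurent polynomials $\sum_tu(t)^\top z^{-t}$. Then $\langle u,B*h\rangle=\langle uB,h\rangle$, where $uB$ is the polynomial product. The space
\[
\mc M_L:=\{uW\mid u\text{ has radius }L\}
\]
consists of the functionals of the activations that can be read from the window of $x$ on $Q_L$.

Fix a set $\mc I$ of $r$ rows with $a:=\det W_{\mc I}[z]\ne0$. The polynomial $a$ has radius $rk$. The $i$th row of $\adj(W_{\mc I})$, padded with zeros, is an array $u_i$ of radius $rk$ with
\begin{equation}\label{eq:adj}
u_iW=a\,e_i^\top .
\end{equation}

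\begin{lemma}\label{lem:inv}
Let $Z\subseteq\Z^D$ contain each site independently with probability $\zeta>0$. For $i\in[r]$ and $s\ge rk$,
\[
\E\min\big\{\|w-e_{(i,0)}\|^2\ \big|\ w\in\mc M_{2s},\ \supp w\subseteq\{i\}\times(Z\cup\{0\})\big\}\le\frac{Drk}{\zeta s}.
\]
\end{lemma}

\begin{proof}
Call the minimum $\tau(Z)$. Let $V\subseteq\R^{Q_s}$ be the space of products $ca$, where $c$ is a scalar array of radius $s-rk$. Its codimension is $|Q_s|-|Q_{s-rk}|\le|Q_s|Drk/s$. Let $V_Z$ consist of the elements of $V$ supported in $Z$. The codimension of $V_Z$ in $\R^{Z\cap Q_s}$ is no larger, and it equals $\sum_{t\in Z\cap Q_s}\operatorname{dist}(e_t,V_Z)^2$.

By~\eqref{eq:adj}, $Ve_i^\top\subseteq\mc M_s$, and the translates of $\mc M_s$ by sites of $Q_s$ lie in $\mc M_{2s}$. Hence $\operatorname{dist}(e_t,V_Z)^2\ge\tau(Z-t)$. The variable $\tau(Z-t)$ has the law of $\tau(Z)$ and is independent of the event $t\in Z$. Taking expectations gives $\zeta|Q_s|\,\E\tau(Z)\le|Q_s|Drk/s$.
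\end{proof}

A similar trace argument is used for leverage scores under uniform sampling in~\cite{Coh15}. Here, translation invariance turns the average bound into a bound at each site.

\subsection{Approximating the activations and their zeros}

By Lemma~\ref{lem:inv} with $\zeta=1$, the activations near the center of a long window act along almost orthonormal directions once the window is whitened. These directions can be found by diagonalizing a cumulant matrix, as in independent component analysis~\cite{CS93,GVX14}. Appendix~\ref{app:ica} gives the details.

\begin{lemma}\label{lem:ica}
There is $k_1=\poly$ with the following property. Given a box $\Omega$ and $\eta\in(0,1)$, one can compute a signal $\wt h$ on $\Omega$ from $x$ on a box of $\poly(|\Omega|,1/\eta)$ sites, in $\poly(m,|\Omega|,1/\eta)$ operations. It is likely that there is a signal
\[
h_i(t)=\pm g_{\pi(i)}(t+t_i)-c_i,\qquad \pi\text{ a permutation},\quad t_i\in Q_{k_1},
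\]
whose laws have an atom of mass at least $\gamma/2$ at $0$, such that on $\Omega$ we have $|\wt h-h|\le\eta$ and $\supp\wt h=\supp h$. The signs, $\pi$, the $t_i$ and the $c_i$ are independent of the values of $g$ on $\Omega+Q_{k_1}$.
\end{lemma}

We condition on these parameters, and permute, shift and change the signs of the columns of $W$ so that $x=W*h$. We replace $k$ by $k+k_1$, and redefine $\mc M_L$, $a$ and $u_i$ accordingly. Since $k_1$ does not depend on $\Omega$ or $\eta$, these two can be chosen later. The entries of $h$ on $\Omega$ are independent and have unit variance. Chebyshev's inequality gives $c_i^2\le2/\gamma$, so $\E h_i(t)^4\le\poly$.

\subsection{The zeros determine the filter bank}

Fix $L\ge rk$, and now let $N=r|Q_{L+k}|$. For $B$ of radius $k$, let $T_B$ be the matrix that maps $h$ on $Q_{L+k}$ to $B*h$ on $Q_L$. Then $T_B^\top u=uB$, and $\mc M_L$ is the row space of $T_W$. We measure errors relative to $W$, by setting
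\[
\mc B:=\{B\mid\operatorname{range}T_B\subseteq\operatorname{range}T_W\},\qquad F_L(B):=\|T_W^\dagger T_B\|_F .
\]
For $B\in\mc B$, the map $uW\mapsto uB$ is well defined on $\mc M_L$, where it equals $(T_W^\dagger T_B)^\top$. Thus $F_L(B)$ is its Frobenius norm, and
\begin{equation}\label{eq:F}
\sup_u\frac{\|uB\|}{\|uW\|}\le F_L(B)\le\sqrt N\,\sup_u\frac{\|uB\|}{\|uW\|},
\end{equation}
where $u$ ranges over the arrays of radius $L$ with $uW\ne0$.

Doubling $L$ can multiply $F_L(B)$ by a factor exponential in $k$. Most small increases of $L$, however, change it little.

\begin{lemma}\label{lem:growth}
The space $\mc B$ does not depend on $L\ge rk$, and $\dim\mc B\le r^2|Q_k|$. Let $s\ge rk$ and $n_0\ge2$. All but $\poly\cdot\log(n_0s)$ of the $n_0$ values $L=12s,18s,\dots,6(n_0+1)s$ satisfy $F_L\le2F_{L-6s}$ on $\mc B$.
\end{lemma}

For a window $h\in\R^N$ of activations, let
\[
\varphi_B(h):=\min\big\{\|T_W^\dagger(T_Bh+T_Wv)\|\ \big|\ \supp v\subseteq\supp h\big\}.
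\]
This is the first-order effect of a change $B$ of the filter bank that cannot be compensated by changing the nonzero activations. It vanishes for the rescalings $B=W\Lambda$. The key lemma says that nothing else makes it small.

\begin{lemma}\label{lem:rigid}
There is $K_0=\poly$ with the following property. If $s\ge rk$, $L\ge12s$ and $s^{D+1}\ge K_0L^D$, then every $B\in\mc B$ satisfies
\[
\min_\Lambda F_{L-6s}(B-W\Lambda)^2\le\poly(L)\cdot\E\,\varphi_B(h)^2 .
\]
\end{lemma}

The idea is to switch off one or two activations, which changes probabilities by a factor of at most $4/\gamma^2$. This shows that the $j$th entry of $uB$ is small whenever that of $uW$ is zero, so the map $uW\mapsto uB$ is almost diagonal. The two lemmas are proved in Appendices~\ref{app:growth} and~\ref{app:rigid}.

Take $n_0=\lceil s^{1/(2D)}\rceil$, and draw $L$ uniformly among the values in Lemma~\ref{lem:growth}. Then $L^D=O(s^{D+1/2})$. For $s=\poly$ large enough, Lemma~\ref{lem:rigid} applies, and it is likely that $F_L\le2F_{L-6s}$. In that case,
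\begin{equation}\label{eq:pop}
\min_\Lambda F_L(B-W\Lambda)^2\le\poly\cdot\E\,\varphi_B(h)^2\qquad\text{for all }B\in\mc B .
\end{equation}

\subsection{Proof of Theorem~\ref{th:alg}}

Let $\Omega$ contain $J$ disjoint translates of $Q_{L+k}$. From now on, $h$, $\wt h$, $v$ and $x$ denote $J$-tuples of windows, and their norm is the root mean square of the $J$ Euclidean norms. Let $\Sigma$ be the empirical second moment matrix of the windows of $x$. Choose $S$ with $S^\top S=\Sigma^\dagger$, and set $\|B\|_*:=\|ST_B\|_F$.

\paragraph{Empirical estimates}
For $J=\poly$ large enough, Chebyshev's inequality makes the following events likely.
\begin{itemize}
\item The empirical second moment matrix of $h-\E h$ has its eigenvalues in $[1/2,2]$. Since $x=T_W(h-\E h)$, the range of $\Sigma$ is then that of $T_W$, so $\mc B$ can be computed. On this range, $\|Sy\|$ is within a factor $2$ of $\|T_W^\dagger y\|$. Hence $\|B\|_*$ is within a factor $2$ of $F_L(B)$.
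\item The empirical second moment matrix of $h$ is at least $I/2$, and $\|h\|\le\poly$.
\item For some $K=\poly$, all $B\in\mc B$ and all $v$ with $\supp v\subseteq\supp h$,
\begin{equation}\label{eq:emp}
\min_\Lambda\|B-W\Lambda\|_*\le K\,\|S(T_Bh+T_Wv)\| .
\end{equation}
\end{itemize}
For the last event, consider a single window $h$. Then $\varphi_B(h)^2$ is a quadratic form in $B$, unchanged by adding $W\Lambda$, and at most $F_L(B)^2\|h\|^2$. Write it in an $F_L$-orthonormal basis of the orthogonal complement of $\{W\Lambda\}$ in $\mc B$. The resulting matrix has size $\poly$, its entries have variance at most $\E\|h\|^4\le\poly$, and its mean is at least $I/\poly$ by~\eqref{eq:pop}. It is therefore likely that its average over the $J$ windows is at least half of its mean.

Put $\eta=1/(14K)$. We apply Lemma~\ref{lem:ica} so that $\|\wt h-h\|\le\eta_0$, where $\eta_0\le\eta/\poly$ is a small enough inverse polynomial. Let $\rho_n=8\eta_02^{-n}$.

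\paragraph{Initialization}
Let $B_0\in\mc B$ minimize $\|S(T_B\wt h-x)\|$. The value at $B=W$ is at most $2\eta_0$, so $\|ST_{B_0-W}\wt h\|\le4\eta_0$. The left-hand side is at least $(1/\sqrt2-\eta_0)\|B_0-W\|_*$. Hence $\|B_0-W\|_*\le\rho_0$.

\paragraph{Iteration}
Let $(B_{n+1},v)$ solve the linear least squares problem
\begin{equation}\label{eq:LM}
\min_{B\in\mc B,\ \supp v\subseteq\supp\wt h}\quad
\frac{\|S(T_B\wt h+T_{B_n}v-x)\|^2}{\rho_n^2\eta^2}+\frac{\|v\|^2}{\eta^2}+\frac{\|B-B_n\|_*^2}{\rho_n^2}.
\end{equation}
This is a Levenberg--Marquardt step. As in~\cite{YF01}, we analyze it with an error bound, since the Jacobian need not be injective. We prove by induction that $\|B_n-W\Lambda_n\|_*\le\rho_n$ for some $\Lambda_n$, and that $\|B_{n+1}-B_n\|_*\le2\rho_n$.

Suppose that the first bound holds at step $n$, and the second at all earlier steps. Then $\|W(\Lambda_n-I)\|_*\le6\rho_0$. Taking $u=u_i$ in~\eqref{eq:F} and using~\eqref{eq:adj}, we get $\|\Lambda_n-I\|\le12\rho_0$. Consider the candidate $B=W\Lambda_n$ and $v=\Lambda_n^{-1}h-\wt h$. It satisfies $\|v\|\le\eta_0+24\rho_0\|h\|\le\eta$, and its residual is $ST_{B_n-W\Lambda_n}v$. Each term of~\eqref{eq:LM} is then at most $1$.

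At the minimizer, each term is therefore less than $4$. This gives $\|B_{n+1}-B_n\|_*\le2\rho_n$, so $\Delta:=B_{n+1}-W\Lambda_n$ has $\|\Delta\|_*\le3\rho_n$. The tuple $v':=\Lambda_n(\wt h+v)-h$ is supported in $\supp h$, and
\[
T_\Delta h+T_Wv'=\big(T_{B_{n+1}}\wt h+T_{B_n}v-x\big)-T_{B_n-W\Lambda_n}v+T_\Delta(h-\wt h).
\]
After multiplication by $S$, the three terms on the right have norms at most $2\rho_n\eta$, $2\rho_n\eta$ and $3\rho_n\eta$. By~\eqref{eq:emp}, some $\Lambda_{n+1}$ satisfies $\|B_{n+1}-W\Lambda_{n+1}\|_*\le7K\rho_n\eta=\rho_{n+1}$. This completes the induction.

\paragraph{Output}
The sequence $B_n$ converges to some $W\Lambda$, with $\|\Lambda-I\|\le12\rho_0$ and $\|B_n-W\Lambda\|_*\le4\rho_n$. Taking unit vectors for $u$ in~\eqref{eq:F} gives $\|B_n-W\Lambda\|_F\le8\rho_n\|W\|_F\le16\rho_n\|W^\#\|_F$. We undo the initial differencing by setting $W_n(t)=\sum_{j\ge0}B_n(t-je_1)$ for $t\in Q_k$. This multiplies the error by at most $2k+1$, and the theorem follows for $\eta_0$ small enough. \qed

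\subsection{Comparison with earlier deconvolution algorithms}

Consider Bernoulli--Gaussian activations of rate $\theta$. To the best of our knowledge, the closest results are the following.
\begin{itemize}
\item The algorithm of~\cite{Kuo20} also recovers one kernel exactly from one signal of length $\poly(k)$. Up to logarithms, it needs $\theta\lesssim1/(k\sqrt\chi+\sqrt k)$, where $\chi$ is the coherence between shifts of the kernel. Theorem~\ref{th:alg} allows every $\theta<1$, every kernel, several patterns, and images.
\item Multichannel methods~\cite{LB19,QLZ20,SC21} reach constant rates $\theta$. They use many independent inputs and an invertible filter, and their sample size grows with its condition number. The convex method of~\cite{SD21} also assumes an invertible filter, and its admissible rate depends on the quality of an initial guess.
\item Classical cumulant methods~\cite{LR82,SW90} allow dense activations. They are statistical estimators, and need a longer signal for each gain in accuracy.
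\end{itemize}
These algorithms are far more practical than ours, whose exponents are large and have not been optimized.

\section{Conclusion}

We showed that min-vol convolutive NMF is identifiable and robust when the patches of the activations satisfy the expanded SSC (Theorem~\ref{th:vol}). We also showed that, for random sparse activations, every filter bank of full rank can be recovered exactly in polynomial time (Theorem~\ref{th:alg}). Both results allow a single channel per pattern. When both apply, the iterates, with their columns normalized, converge to the global solution of the nonconvex problem~\eqref{eq:minvol} with $\ve=0$, up to a shifted permutation.

\paragraph{Further research}
Problem~\eqref{eq:minvol} requires bounds on the conditioning to be known. Theorem~\ref{th:alg} assumes independent activations and exact data, and we make no claim about its tolerance to noise. It would be useful to remove these restrictions, to find the shortest signal that suffices in polynomial time, and to treat more patterns than channels.

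\appendix

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Choose $1<q<q_1<\min\{2,1/\theta-1\}$. For $N$ large, every $u=\mu(e+v)\in\mc K$ has $\|v\|\le q_1$, by~\eqref{eq:K}. Let $\xi\in\R^N$ have independent entries with law $\nu$. We claim that, for some $c>0$ depending only on $\nu$,
\begin{equation}\label{eq:depth}
\Pb\big(\langle y,\xi\rangle\le\langle y,u\rangle\big)\ge c\qquad\text{for all }y\in\R^N,\ u\in\mc K .
\end{equation}
Define $v'$ from $v$ by changing each entry $v_j<-1/2$ to $-1$ if $y_j\ge0$, and to $0$ otherwise. Then $\langle y,v'\rangle\le\langle y,v\rangle$ and $\|v'\|\le4$. Let $\Pb'$ be the product law under which $\xi_j$ is nonzero with probability $\theta(1+v'_j)$, with the same conditional law as before. Its mean is $\mu(e+v')$, and
\[
\E\Big(\frac{d\Pb'}{d\Pb}\Big)^2=\prod_j\Big(1+\frac{\theta\,v_j'^2}{1-\theta}\Big)\le\exp(16).
\]
Under $\Pb'$, each $\xi_j$ is either identically zero, or nonzero with a probability in $[\theta/2,\theta(1+q_1)]\subset(0,1)$. In the second case, it is bounded and its variance is bounded below. So $Y=\langle y,\xi-\mu(e+v')\rangle$ satisfies $\E'Y=0$ and $\E'Y^4\le C_1(\E'Y^2)^2$, with $C_1\ge1$ depending only on $\nu$. H\"older's inequality gives
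\[
(\E'Y^2/C_1)^{1/2}\le\E'|Y|=2\,\E'\max\{-Y,0\}\le2\big(\E'Y^2\cdot\Pb'(Y\le0)\big)^{1/2}.
\]
Hence $\Pb'(Y\le0)\ge1/(4C_1)$, which also holds if $Y=0$ almost surely. By the Cauchy--Schwarz inequality, $\Pb(Y\le0)\ge\exp(-16)/(4C_1)^2$. This proves~\eqref{eq:depth}.

The $\epsilon$-net theorem~\cite{BEHW89} states that, for a class of sets of VC dimension $V$, a sample of size $O\big(c^{-1}(V\log(2/c)+\log(1/\alpha))\big)$ meets every set of measure at least $c$, with probability at least $1-\alpha$. Halfspaces have $V=N+1$. So, with probability at least $1-\exp(-N)$, each halfspace in~\eqref{eq:depth} contains one of the random patches. No point of $\mc K$ can then be strictly separated from their convex hull. \qed

\section{Proofs for Theorem~\ref{th:alg}}

\subsection{Proof of Lemma~\ref{lem:ica}}\label{app:ica}

\paragraph{Two windows}
By (b), the cumulants of order at most $d$ of the $g_i(t)$ are bounded by some $\bar c=\poly$, with $\bar c\ge1$. We use a short radius $L_0$ and a long radius $L_1$. Let $T_0$ and $T$ map $g$ to the corresponding windows of $x$, and let $P_0$ and $P$ be the orthogonal projections onto $\mc M_{L_0}$ and $\mc M_{L_1}$.

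By Lemma~\ref{lem:inv} with $\zeta=1$, we can fix $L_0=\poly$ such that $\|P_0e_j-e_j\|\le\gamma/(16\bar c)$ for all $j=(i,0)$. Set $k_1=L_0+k$ and $\mc J=[r]\times Q_{k_1}$. Let $\beta\le1/\poly$ be a small parameter. By the same lemma, we can take $L_1=\poly/\beta$ such that $\sum_{j\in\mc J}\|Pe_j-e_j\|^2\le\beta$.

Take $\poly(1/\beta)$ long windows that depend on disjoint sets of activations, all outside $\Omega+Q_{k_1}$. Cumulants are polynomials in moments. By (b) and Chebyshev's inequality, it is thus likely that the empirical second moment matrix of the windows of $g$, and their empirical cumulant tensors of orders $3,\dots,d$, are within $\beta$ of the true ones in Frobenius norm. The true matrix is $I$, and the true tensors are diagonal.

Let $S^\top S$ be the pseudoinverse of the empirical second moment matrix of the long windows of $x$, and put $U=ST$. That second moment matrix lies between $(1-\beta)TT^\top$ and $(1+\beta)TT^\top$. Hence $\|U^\top U-P\|\le2\beta$, whatever the conditioning of $T$. Define $S_0$ and $U_0=S_0T_0$ in the same way from the central short windows.

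\paragraph{A random cumulant matrix}
Draw a standard Gaussian vector $\psi$, and let $w=U_0^\top\psi$. The vector $w$ is supported in $\mc J$, its covariance is within $2\beta$ of $P_0$, and $\|w\|\le\poly$ is likely. Note that $\langle\psi,S_0x\rangle=\langle w,g\rangle$. For $3\le d'\le d$, compute the matrix of empirical cumulants
\[
M=\operatorname{cum}\big(\underbrace{\langle\psi,S_0x\rangle,\dots,\langle\psi,S_0x\rangle}_{d'-2},\,Sx,\,Sx\big).
\]
Let $\lambda_j=\kappa_jw_j^{d'-2}$ for $j\in\mc J$, where $\kappa_j$ is the cumulant of order $d'$ of $g_j$. Let $U_{\mc J}$ consist of the columns of $U$ indexed by $\mc J$. By multilinearity, $M$ is within $\poly\cdot\beta$ of $U_{\mc J}\diag(\lambda)U_{\mc J}^\top$. Since $\|U_{\mc J}^\top U_{\mc J}-I\|\le3\beta$, the polar factor $O$ of $U_{\mc J}$ has orthonormal columns and is within $3\beta$ of $U_{\mc J}$. Therefore
\begin{equation}\label{eq:M}
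\|M-O\diag(\lambda)O^\top\|\le\poly\cdot\beta .
\end{equation}

Let $j=(i,0)$, and let $d'$ be an order with $|\kappa_j|\ge\gamma$. The variance of $w_j$ is at least $1/2$. For $l\ne j$, write $w_l=\alpha_lw_j+w'_l$ with $w'_l$ independent of $w_j$. The choice of $L_0$ gives $|\alpha_l|\le\gamma/(2\bar c)$. Given $w'_l$, both $\lambda_j$ and $\lambda_j-\lambda_l$ are polynomials in $w_j$ of degree $d'-2$, with leading coefficient at least $\gamma/2$ in absolute value. Such a polynomial can be at most $\Delta$ in absolute value only within $(2\Delta/\gamma)^{1/(d'-2)}$ of a root. So, for some $\Delta=1/\poly$ independent of $\beta$, it is likely that each of these $r$ numbers $\lambda_j$ is at distance at least $\Delta$ from $0$ and from the other $\lambda_l$.

\paragraph{One filter per pattern}
For each $d'$, keep the unit eigenvectors $v$ of $M$ whose eigenvalue is at distance more than $\Delta/2$ from $0$ and from the other eigenvalues. An approximate diagonalization suffices, since its error can be absorbed in~\eqref{eq:M}. By Weyl's inequality and the Davis--Kahan theorem, each such $v$ is within $\poly\cdot\beta$ of $\pm Oe_j$ for some $j\in\mc J$, and every $j=(i,0)$ occurs. The filter $f=S^\top v$ then satisfies
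\[
\|fW\mp e_j\|=\|U^\top v\mp e_j\|\le\eta_2:=\poly\cdot\sqrt\beta .
\]
If $j=(i,t_0)$, its output $y_f(t)=\langle f,x(t+\cdot)\rangle$ equals $\pm g_i(t+t_0)$ up to a centered error of variance at most $\eta_2^2$.

The correlation of two outputs at any lag is within $3\eta_2$ of $0$ or of $\pm1$. The second case occurs at some lag in $Q_{2k_1}$ exactly when they have the same index $i$. We estimate these correlations from $\poly$ further independent windows, again away from $\Omega+Q_{k_1}$, and keep one filter for each index. This defines $\pi$, the signs, the shifts $t_i$, and outputs $y_1,\dots,y_r$.

\paragraph{The zeros}
Take a pilot set $\Omega_0$ of $\poly$ sites such that $\Omega_0+Q_{k_1}$ avoids $\Omega+Q_{k_1}$ and the activations used so far. Let $\eta_1\le\eta/2$ be a small enough inverse polynomial. By (c), it is likely that, for each $i$, the distinct values of $g_{\pi(i)}(t+t_i)$ with $t\in\Omega\cup\Omega_0$ differ by more than $4\eta_1$. Now choose $\beta$ so small that, by Chebyshev's inequality, it is likely that all output errors on these sites are at most $\eta_1$. Two true values are then equal if and only if the outputs differ by at most $2\eta_1$.

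For each $i$, let $t_i^*$ be the first pilot site that carries a most frequent value of $\pm g_{\pi(i)}(\cdot+t_i)$ on $\Omega_0$, and call this value $c_i$. By the Dvoretzky--Kiefer--Wolfowitz inequality, it is likely that all pilot frequencies are within $\gamma/4$ of the true masses. By (a), $c_i$ then has mass at least $\gamma/2$. Set $\wt h_i(t)=y_i(t)-y_i(t_i^*)$ if this exceeds $2\eta_1$ in absolute value, and $\wt h_i(t)=0$ otherwise. This signal has the stated properties. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

\paragraph{The space $\mc B$}
Let $H$ be the polynomial matrix with rows $u_iB$, that is, $H=\adj(W_{\mc I})B_{\mc I}$. For each row $l$ of $W$, the array $u=ae_l^\top-\sum_iW_{li}u_i$ has radius $rk$, and $uW=0$ by~\eqref{eq:adj}. If $\operatorname{range}T_B\subseteq\operatorname{range}T_W$ for some $L\ge rk$, then $uB=0$ for these arrays, which means that $aB=WH$. Conversely, if $aB=WH$, then $uW=0$ implies $uB=0$ for every $u$. So $\mc B$ does not depend on $L$. Its elements are determined by $B_{\mc I}$, which bounds its dimension.

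\paragraph{A lower bound for products}
Let $f$ and $a$ be complex polynomials in $D$ variables. Suppose that, in each variable, $a$ has degree at most $b$ and $fa$ has degree less than $n$. Then
\begin{equation}\label{eq:prod}
\|fa\|\ge(2n)^{-Db}\,\|f\|\,\|a\| .
\end{equation}
First let $D=1$. If $|\rho|\le1$, dividing by $z-\rho$ expresses $f$ as a combination of at most $n$ truncated shifts of $(z-\rho)f$, with coefficients $\rho^j$. Reversing the order of the coefficients handles $|\rho|>1$. So $\|(z-\rho)f\|\ge\max\{1,|\rho|\}\,\|f\|/n$. Apply this to each factor of $a=a_0\prod_j(z-\rho_j)$, and use $\|a\|\le|a_0|\prod_j(1+|\rho_j|)$.

For $D>1$, write $f=\sum_if_iz_1^i$ and $a=\sum_ja_jz_1^j$. Apply the case $D=1$ with the other variables fixed on the torus, and integrate. This gives $\|fa\|^2\ge(2n)^{-2b}\sum_{i,j}\|f_ia_j\|^2$, and~\eqref{eq:prod} follows by induction.

\paragraph{Growth of $F_L$}
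By~\eqref{eq:adj} and~\eqref{eq:F}, each row of $H$ has norm at most $F_{rk}(B)\|a\|$. For $u$ of radius $L$, inequality~\eqref{eq:prod} gives
\[
(14L)^{-2Drk}\|a\|\,\|uB\|\le\|a\,uB\|=\|(uW)H\|\le\sqrt N\,\|uW\|\,F_{rk}(B)\,\|a\| .
\]
Hence $F_L\le N(14L)^{2Drk}F_{rk}$ on $\mc B$.

The positive definite forms $F_L^2$ increase with $L$, because the spaces $\mc M_L$ do. Between $L=rk$ and $L=6(n_0+1)s$, the logarithm of their determinant grows by at most $\poly\cdot\log(n_0s)$. Each value of $L$ for which $F_L\le2F_{L-6s}$ fails multiplies the determinant by at least $4$. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Fix $B\in\mc B$, and write $\varphi=\varphi_B$ and $\Phi^2=\E\varphi(h)^2$. Let $A$ be the map $uW\mapsto uB$. By Lemma~\ref{lem:growth}, it is defined for arrays $u$ of every radius, and it commutes with translations. Since $T_W^\dagger T_W$ is the projection onto $\mc M_L$, duality gives
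\begin{equation}\label{eq:phi}
\varphi(h)=\max\big\{\langle Aw,h\rangle\ \big|\ w\in\mc M_L,\ \|w\|\le1,\ w=0\text{ on }\supp h\big\}.
\end{equation}
By the Paley--Zygmund inequality, $\Pb(|h_j|\ge1/2)\ge\gamma_1$ for every index $j$, where $\gamma_1=1/\poly$.

\paragraph{Isolating an index}
Call $l=(i,t)$, with $t\in Q_{L-2s}$, \emph{good} if some $w^l\in\mc M_L$ has $w^l_l=1$ and $\|w^l\|\le3$, and vanishes on $\supp h\setminus\{l\}$. The zero set of $h_i$ can be coupled to contain $D+1$ independent random sets of density $\zeta=\gamma/(2D+2)$. If the minimum in Lemma~\ref{lem:inv}, translated to $t$, is at most $1/4$ for one of these sets, then a multiple of the minimizer shows that $l$ is good. By Markov's inequality,
\[
\Pb(\text{some such }l\text{ is not good})\le r|Q_L|\Big(\frac{4Drk}{\zeta s}\Big)^{D+1}\le\frac{\gamma_1}3,
\]
provided that $K_0$ is large enough.

\paragraph{Switching off two activations}
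Fix an index $j$. Write $h^{(l)}$ for $h$ with the entry $l$ set to zero, and $h^{(l,j)}$ when both entries are set to zero. These have the law of $h$ conditioned on an event of probability at least $\gamma^2/4$. Therefore
\[
\Psi:=\varphi(h)^2+\varphi(h^{(j)})^2+\sum_{l\ne j}\Big(\varphi(h^{(l)})^2+\varphi(h^{(l,j)})^2\Big)
\]
has $\E\Psi\le8N\Phi^2/\gamma^2$. By Markov's inequality and a union bound, there is a realization $h$ such that $|h_j|\ge1/2$, all indices in $[r]\times Q_{L-2s}$ are good, and $\Psi\le24N\Phi^2/(\gamma^2\gamma_1)$. Fix it.

For $l\ne j$, the functional $w^l$ vanishes on the supports of $h^{(l)}$ and $h^{(l,j)}$, and these two vectors differ by $h_je_j$. By~\eqref{eq:phi},
\[
|(Aw^l)_j|\le2\big(\varphi(h^{(l)})+\varphi(h^{(l,j)})\big)\|w^l\|\le12\sqrt\Psi .
\]
Comparing $h$ with $h^{(j)}$ in the same way gives $|(Aw')_j|\le4\sqrt\Psi\,\|w'\|$ for every $w'\in\mc M_L$ that vanishes on $\supp h$.

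Now let $w\in\mc M_{L-3s}$ with $w_j=0$. It is supported in $[r]\times Q_{L-2s}$, and
\[
w':=w-\sum_{l\in\supp h\,\cap\,\supp w}w_l\,w^l
\]
belongs to $\mc M_L$, vanishes on $\supp h$, and has norm at most $(1+3\sqrt N)\|w\|$. The sum does not involve $l=j$. The two bounds above yield the deterministic statement
\begin{equation}\label{eq:offdiag}
|(Aw)_j|\le\poly(L)\,\Phi\,\|w\|\qquad\text{for all }j\text{ and all }w\in\mc M_{L-3s}\text{ with }w_j=0 .
\end{equation}

\paragraph{Last steps of the proof}
Since $s\ge K_0$, Lemma~\ref{lem:inv} with $\zeta=1$ gives, for each $i$, some $\bar w^{(i,0)}\in\mc M_{2s}$ of norm at most $3$ whose entry $(i,0)$ equals $1$. Define $\Lambda_{ii}=(A\bar w^{(i,0)})_{(i,0)}$. For $j=(i,t)$, let $\bar w^j$ be the translate of $\bar w^{(i,0)}$ by $t$. Then $\bar w^j_j=1$ and $(A\bar w^j)_j=\Lambda_{ii}$.

Let $u$ have radius $L-6s$, and put $w=uW$. For $j=(i,t)$ with $t\in Q_{L-5s}$, we apply~\eqref{eq:offdiag} to $w-w_j\bar w^j\in\mc M_{L-3s}$, and obtain
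\[
|(Aw)_j-\Lambda_{ii}w_j|\le\poly(L)\,\Phi\,\|w\| .
\]
For all other $j$, both $w_j$ and $(Aw)_j=(uB)_j$ vanish. Hence $\|u(B-W\Lambda)\|\le\poly(L)\,\Phi\,\|uW\|$, and the lemma follows from~\eqref{eq:F}. \qed

\end{document}
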